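# A SHORT PROOF OF UNBOUNDEDNESS FOR A MODEL LIKELIHOOD IN DRIFT ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the drift of a diffusion is fitted nonparametrically to a path of finite length, the likelihood has to be regularized. Pokern, Stuart, and Vanden-Eijnden explained this by proving that a model of the negative log likelihood, in which a Brownian bridge replaces the local time, is almost surely unbounded below on $H^1(0,1)$. We prove their theorem in a few lines by evaluating the functional on the cosine basis. Its values there are independent standard Gaussians plus a bounded sequence. With one further lemma, the same idea shows that the actual negative log likelihood for the potential of a Smoluchowski equation, observed continuously over a finite time in any dimension, is almost surely unbounded below.

**Key words.** diffusion process, nonparametric estimation, maximum likelihood principle, Brownian bridge, Smoluchowski equation

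**AMS subject classifications.** 62M05, 60G15, 60H10

## 1. Introduction.

A recurring task in molecular dynamics and other fields is to recover the forces acting on a noisy system from one observed trajectory. A basic model is the Smoluchowski equation in $\mathbb R^d$,

$$dX_t=-\nabla V_0(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t, \tag{1.1}$$

with $W$ a standard Brownian motion, $\beta>0$ known, and $V_0$ unknown. Given $\{X_t\}_{t\in[0,T]}$, the negative log likelihood per unit time of a candidate potential $V\in C^2(\mathbb R^d)$ is

$$\mathcal I_T(V)=\frac{\beta}{4T}\int_0^T|\nabla V(X_t)|^2\,dt+\ell(V), \tag{1.2}$$

where the linear part is

$$\ell(V)=\frac{\beta}{2T}\big(V(X_T)-V(X_0)\big)-\frac1{2T}\int_0^T\Delta V(X_t)\,dt. \tag{1.3}$$

This is the pathwise form of the Girsanov formula; see [7, (1.9)].

Take $d=1$ and $\beta=2$, write $b=V'$, and drop the endpoint terms. Then (1.2) becomes half the integral of $b^2-b'$ against the normalized occupation measure of the path. The density of that measure is as rough as a Brownian path. Pokern, Stuart, and Vanden-Eijnden [7] therefore considered the model functional

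$$\mathcal I_B(b)=\int_0^1\big(b(x)^2-b'(x)\big)\,w(x)\,dx,\qquad b\in H^1(0,1), \tag{1.4}$$

in which $w$ is a Brownian bridge. They proved that $\mathcal I_B$ is almost surely (a.s.) unbounded below [7, Theorems 2.1 and 6.2]. This is the theorem behind their view of drift estimators as regularizations of a singular likelihood, and it is the one we reprove. For regularized estimators see also [6, 8], and for the failure of maximum likelihood in infinite dimensions generally see [3, 4].

We know of three routes to the theorem.

1. The proof in [7], which is the only published one we have found, expands $w$ in a sine series and builds random cosine polynomials from the coefficients. It then shows that one random series converges and another diverges, using Parseval's identity, the zero-one law, and two applications of the three-series theorem.

2. A standard duality argument shows that a lower bound on $\mathcal I_B$ would force $w\in H^1(0,1)$. One then appeals to the nondifferentiability of Brownian paths.

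3. One can first prove that the bridge a.s. takes negative values, and then scale up a bump function supported where $w<0$. This is also short, but it uses a feature that no occupation density has.

The proof below needs no series, duality, or rescaling, and no property of the paths other than continuity. The cosines and the Gaussian coefficients in it already occur in [7], and the unboundedness of white noise on an infinite orthonormal set is classical (see, e.g., [2]). Our observation is that the modes need not be combined, because testing them one at a time already gives the theorem.

The material is arranged as follows.

1. Section 2 contains the whole proof, followed by a corollary for perturbed densities, which may be positive.

2. Section 3 applies the same idea to the likelihood (1.2) itself, for which [7] argues only by analogy. This needs one lemma, proved in the appendix. Section 2 does not depend on it.

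Section 4 gives conclusions.

## 2. Unboundedness for the Brownian bridge.

**2.1. The theorem.** Let

$$e_n(x)=\sqrt2\cos(n\pi x),\qquad n\ge1.$$

These functions are smooth, have mean zero on $(0,1)$, and are orthonormal in $L^2(0,1)$.

THEOREM 2.1. *Let $w$ be a standard Brownian bridge on $[0,1]$. Then $\inf_{n\ge1}\mathcal I_B(e_n)=-\infty$ a.s. In particular, $\mathcal I_B$ is a.s. unbounded below on $H^1(0,1)$.*

*Proof.* Write $w(x)=B(x)-xB(1)$, with $B$ a standard Brownian motion. Since $w(0)=w(1)=0$ and $e_n$ has mean zero, integration by parts gives

$$\xi_n:=-\int_0^1e_n'\,w\,dx=\int_0^1e_n\,dw=\int_0^1e_n\,dB. \tag{2.1}$$

The $e_n$ are orthonormal, so these Wiener integrals are independent $\mathcal N(0,1)$ variables. For every $K\in\mathbb N$, the probability that $\xi_1,\dots,\xi_N$ are all at least $-K$ is $\mathbb P(\xi_1\ge-K)^N$, which tends to $0$ as $N\to\infty$. Hence $\inf_n\xi_n=-\infty$ a.s. The theorem follows from

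$$\mathcal I_B(e_n)=\int_0^1e_n^2\,w\,dx+\xi_n\le\max_{[0,1]}|w|+\xi_n. \qquad\square$$

This is the full statement of [7, Theorem 2.1], with test functions that are moreover deterministic and uniformly bounded.

The version in [7, Theorem 6.2] has $+b'$ in place of $-b'$ and asks for a sequence along which the functional tends to $-\infty$. To obtain it, take $b^{(k)}=-e_{n_k}$, where $n_k$ is the first $n$ with $\mathcal I_B(e_n)\le-k$. Multiplying $w$ by a positive constant, as in the normalization used there, affects neither statement.

**2.2. Other densities.** The sign of $w$ played no part in the proof, and neither did the size of the test functions.

COROLLARY 2.2. *Almost surely, for all $h,b\in H^1(0,1)$ and all $\varepsilon>0$,*

$$\inf_{n\ge1}\int_0^1\big((b+\varepsilon e_n)^2-(b+\varepsilon e_n)'\big)(w+h)\,dx=-\infty. \tag{2.2}$$

*Proof.* Work on the event $\{\inf_n\xi_n=-\infty\}$. The integral in (2.2) equals

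$$\varepsilon\xi_n+\int_0^1\big((b+\varepsilon e_n)^2-b'\big)(w+h)\,dx-\varepsilon\Big([e_nh]_0^1-\int_0^1e_nh'\,dx\Big).$$

Since $|e_n|\le\sqrt2$, every term but the first is bounded in $n$. $\square$

The null set does not depend on $h$, so $h$ may be random. The choice $h(x)=xB(1)$ makes the density a Brownian motion, and the choice $h=1+\max|w|$ makes it strictly positive.

## 3. Unboundedness for the Smoluchowski equation.

We return to the likelihood (1.2), endpoint terms included. The part of the cosines is now played by the gradients of

$$\varphi_n(x)=\frac{\sin(nx_1)}{n},\qquad x\in\mathbb R^d,\quad n\ge1.$$

Note that $|\varphi_n|\le1$ and $|\nabla\varphi_n|\le1$.

THEOREM 3.1. *Let $d\ge1$, $\beta>0$, $0<T<\infty$, and $V_0\in C^1(\mathbb R^d)$. Let $X$ be a continuous adapted solution of* (1.1) *on $[0,T]$. Then a.s., for all $V\in C^2(\mathbb R^d)$ and all $\varepsilon>0$,*

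$$\inf_{n\ge1}\mathcal I_T(V+\varepsilon\varphi_n)=-\infty.$$

*Proof.* Let $Y$ and $B$ be the first coordinates of $X$ and $W$. Then $dY_t=c_t\,dt+\sigma\,dB_t$, with $c_t=-\partial_1V_0(X_t)$ and $\sigma=\sqrt{2\beta^{-1}}$. Put

$$M_n=\int_0^T\cos(nY_t)\,dB_t.$$

By (1.3) and Itô's formula, a.s. for all $n$,

$$\ell(\varphi_n)=\frac{\beta}{2T}\int_0^T\cos(nY_t)\,dY_t\le\frac{\beta}{2T}\Big(\int_0^T|c_t|\,dt+\sigma M_n\Big).$$

On this event, linearity of $\ell$ gives, for all $V$, $\varepsilon$, and $n$,

$$\mathcal I_T(V+\varepsilon\varphi_n)\le\frac{\beta}{4T}\int_0^T\big(|\nabla V(X_t)|+\varepsilon\big)^2dt+\ell(V)+\frac{\varepsilon\beta}{2T}\Big(\int_0^T|c_t|\,dt+\sigma M_n\Big).$$

The right-hand side is finite and depends on $n$ only through $M_n$. By Lemma 5.1 in the appendix, $\inf_nM_n=-\infty$ a.s. $\square$

Thus $\mathcal I_T$ a.s. has no minimizer on $C^2(\mathbb R^d)$. It does not even have a local minimizer, if nearness means that potentials and their gradients are uniformly close. No ergodicity is required.

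## 4. Conclusions and future work.

Both theorems have the same cause. Along a bounded oscillating sequence the quadratic part of the functional stays bounded, while the linear part keeps producing fresh Gaussian values. These values are exactly independent for the bridge, and asymptotically independent for the diffusion.

Two questions are not addressed here:

• How fast does the infimum of $\mathcal I_T$ over the first $N$ modes diverge as $N\to\infty$?

• How does this divergence emerge from discretely sampled data as the sampling interval shrinks?

## 5. Appendix.

### 5.1. Lemma on oscillating stochastic integrals.

LEMMA 5.1. *On a filtered probability space, let $B$ be a standard Brownian motion and $c$ a continuous adapted process. Let $Y$ be an adapted process with $dY_t=c_t\,dt+\sigma\,dB_t$ on $[0,T]$, where $\sigma>0$ and $T>0$ are constants. Then $M_n=\int_0^T\cos(nY_t)\,dB_t$ satisfies $\inf_{n\ge1}M_n=-\infty$ a.s.*

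Gaussian limits of oscillating integrals are well known; see the asymptotic form of Knight's theorem in [10, Chapter XIII], and [1, 9] for related recent results. We prove what we need directly, by the usual exponential martingale argument.

*Proof.* For $m\ge1$, Itô's formula applied to $m^{-2}\cos(mY_t)$ gives

$$\frac{\sigma^2}{2}\int_0^T\cos(mY_t)\,dt=\frac{\cos(mY_0)-\cos(mY_T)}{m^2}-\frac1m\int_0^T\sin(mY_t)\,c_t\,dt-\frac{\sigma}{m}\int_0^T\sin(mY_t)\,dB_t.$$

As $m\to\infty$, the first two terms on the right tend to zero pathwise. The third has second moment at most $\sigma^2T/m^2$. Hence

$$\int_0^T\cos(mY_t)\,dt\to0\quad\text{in probability.} \tag{5.1}$$

Fix $k\ge1$ and $\theta\in\mathbb R^k$, and set

$$H^n_t=\sum_{j=1}^k\theta_j\cos(jnY_t),\qquad S_n=\int_0^TH^n_t\,dB_t=\sum_{j=1}^k\theta_jM_{jn},\qquad A_n=\int_0^T(H^n_t)^2\,dt.$$

Expand the square in $A_n$ using $2\cos u\cos v=\cos(u-v)+\cos(u+v)$. By (5.1), $A_n\to a:=T|\theta|^2/2$ in probability. Also $0\le A_n\le kT|\theta|^2$.

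The process $\exp\big(i\int_0^tH^n_s\,dB_s+\frac12\int_0^t(H^n_s)^2ds\big)$ is a bounded local martingale on $[0,T]$, so $\mathbb E\,e^{iS_n+A_n/2}=1$. By bounded convergence,

$$\big|e^{a/2}\,\mathbb E\,e^{iS_n}-1\big|\le\mathbb E\,\big|e^{a/2}-e^{A_n/2}\big|\to0.$$

Since $\theta$ was arbitrary, Lévy's continuity theorem shows that $(M_n,M_{2n},\dots,M_{kn})$ converges in law to $k$ independent copies of $G\sim\mathcal N(0,T/2)$. Therefore, for every $K\in\mathbb N$,

$$\mathbb P\Big(\inf_{m\ge1}M_m\ge-K\Big)\le\limsup_{n\to\infty}\mathbb P\big(M_{jn}\ge-K\text{ for }1\le j\le k\big)\le\mathbb P(G\ge-K)^k.$$

Letting $k\to\infty$ shows that the left-hand side is zero for every $K$. $\square$
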